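# Embed to Compare Hidden Markov Random Fields: Dimension-Free Subadditivity under Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing two hidden Markov random fields is hard for two reasons. (i) Noise destroys the Markov property, so the likelihood of the observations does not split into local terms. (ii) The noise is unknown and need not be identifiable, so very different parameters can give nearly the same law. As a result, the subadditivity inequalities that reduce the testing of graphical models to small marginals have not been available for hidden fields on graphs with cycles.

We prove such an inequality on every bounded-degree graph, at every finite temperature, and for arbitrary observation spaces. Each emission kernel only needs a bounded left inverse. (i) The squared Hellinger distance between the observed laws is at most a constant times the sum of the squared Hellinger distances on balls of radius three. (ii) A logistic discriminator that is a sum of local terms recovers this distance up to a constant factor. Neither constant depends on the number $n$ of sites. For finite alphabets, we obtain a polynomial-time two-sample test that knows neither the graphs nor the noise and uses $O(n\log n/\epsilon^2)$ samples, which is optimal up to the logarithm. Here $\epsilon$ is the distance to be detected.

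## 1 Introduction

For fully observed graphical models, global questions about distance reduce to local ones. Daskalakis and Pan (2017) bound the squared Hellinger distance between two Bayesian networks on a common graph by a sum over the marginals on each node and its parents. Related inequalities hold for Markov random fields (Daskalakis et al., 2019; Ding et al., 2021). They lead to efficient testers, and they justify training generative models against local discriminators.

Much less is known when every variable is seen through noise, as in the hidden Markov random fields of image analysis (Geman and Geman, 1984). The observed field is not Markov. At low temperature, it may not even admit a quasilocal potential (van Enter et al., 2002). Nor can one simply compare the parameters. Two correlated uniform bits have the same observed law whether the noise flips the first bit or the second, and this ambiguity can occur at every site. To our knowledge, it has been open whether bounded windows control the observed law under unknown noise, even on a grid.

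Our starting point is the analysis of partially observed control by Wang et al. (2022). They invert the emission through a Gram matrix and use a short past window as an instrument for a linear identity among window densities. This controls long trajectories without identifying the hidden states. Applied directly to a graph, the method must invert the emission on a whole cut, at a cost exponential in the size of the cut.

We apply the same idea around each site, with a small sphere in the role of the past and its interior in the role of the future. We then embed one observed law in the hidden space of the other model. The result is a signed function that satisfies one local equation per site. A maximum principle shows that this function is positive and that its logarithm is a sum of local terms, up to a second-order error. No inverse is ever bounded on more than a constant number of sites.

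**Contributions.** We obtain three results.

- We prove dimension-free Hellinger subadditivity for hidden Markov random fields (Theorem 5.1). The two models may have different graphs, hidden alphabets, and emissions. We assume neither correlation decay nor identifiability.
- We prove that additive local discriminators capture a constant fraction of the squared Hellinger distance (Theorem 5.2).
- We derive a nearly sample-optimal polynomial-time tester and a polynomial-time constant-factor estimator of the distance (Theorems 5.3 and 5.4).

**Related Work.** The closest results concern latent trees. Bresler and Karzand (2020) and Kandiros et al. (2023) localize total variation for tree Ising models without external fields. The latter bound the distance between leaf distributions by pairwise discrepancies, with a factor polynomial in $n$. They allow unobserved internal nodes, whereas we allow cycles and interactions of higher order. Acharya et al. (2018) prove subadditivity for causal models with bounded confounded components, using interventions.

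On a chain, observable operator analyses accumulate errors step by step (Hsu et al., 2012; Jin et al., 2020; Wang et al., 2022). Our emission condition is a version of the observability condition used in that setting (Golowich et al., 2023). Work on learning noisy graphical models has assumed erasures or known flip rates (Goel et al., 2019), a tree (Katiyar et al., 2020), or three conditionally independent views (Chaganty and Liang, 2014). Bai et al. (2019) show that restricted discriminators suffice when they approximate the log-density ratio. In our setting, that ratio is a difference of log-partition functions.

We borrow the pseudo-inverse and the instrumented identity from the operator analyses. We borrow the use of the symmetrized Kullback–Leibler divergence from Daskalakis et al. (2019). Our positivity lemma resembles the preservation of the Gibbs property under weak noise (van Enter et al., 2002), but the change of emission here need not be small.

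**Notation.** We write $[n]=\{1,\dots,n\}$, $P_W$ for the marginal of $P$ on $W\subseteq[n]$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. The metric $H$ does not increase under channels, and
$$H^2(P,Q)\le\min\{\|P-Q\|_1,\ \mathrm{KL}(P\|Q),\ \chi^2(P\|Q)\},\qquad \|P-Q\|_1\le2H(P,Q).$$
The positive constants $C$ and $c$ may change between lines. Unless stated otherwise, they depend only on the parameters $d,S,\lambda,\gamma$ below.

## 2 Hidden Markov Random Field

A hidden Markov random field on the sites $[n]$ consists of a graph, a law $p$ of hidden states $s=(s_u)_{u\in[n]}$, and emission kernels $\mathbb O_u(\cdot\mid s_u)$ on measurable spaces $\mathcal Y_u$. The observation $y=(y_u)_{u\in[n]}$ has the law
$$P=\sum_s p(s)\bigotimes_{u\in[n]}\mathbb O_u(\cdot\mid s_u).$$

**Assumption 2.1 (Bounded Interaction).** The graph has degree at most $d$, each $s_u$ takes at most $S$ values, and $p$ is strictly positive. The conditional probability $p(s_u\mid s_{-u})$ is at least $\lambda>0$ and depends on $s_{-u}$ only through the neighbors of $u$.

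This covers bounded-degree Ising and Potts models at any fixed temperature and bounded external field. Every pattern on $j$ sites has probability at least $\lambda^j$. By the Hammersley–Clifford theorem, the two sides of a separating set are independent given the states on that set.

**Assumption 2.2 (Observability).** For every site $u$ and real vector $a$,
$$\Big\|\sum_{s_u}a_{s_u}\mathbb O_u(\cdot\mid s_u)\Big\|_1\ge\gamma\|a\|_1,$$
where $\gamma>0$.

We call a model *regular* if it satisfies both assumptions.

**Windows and Comparison Objective.** Let $P$ and $Q$ be the observed laws of two regular models on the same observation spaces. We write $s\sim p$ for the hidden states of $P$ and $x\sim q$ for those of $Q$. Both fields are Markov on the union of the two graphs.

Let $I_u\subseteq B_u\subseteq W_u$ be the balls of radii one, two, and three around $u$ in this union. Each has at most $k=(2d+1)^3$ sites. We aim to control $H(P,Q)$ by the window distances
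$$h_u=H(P_{W_u},Q_{W_u}).$$

**Local Discriminators.** Let $\psi(a)=\log(2/(1+e^{-a}))$. The logistic objective of Goodfellow et al. (2014), shifted to vanish at $g=0$, is
$$V(g)=\mathbb E_P\,\psi(g)+\mathbb E_Q\,\psi(-g).$$
We define
$$\mathcal G=\Big\{\sum_{u\in[n]}g_u(y_{W_u}):\|g_u\|_\infty\le1\Big\},\qquad V^*=\sup_{g\in\mathcal G}V(g).$$

## 3 An Embedding for Comparing Two Fields

In this section, we represent $P$ in the hidden space of $Q$. The representation is used only in the analysis. We first remove the observations that are much more likely under $P$ than under $Q$.

**Lemma 3.1 (Domination).** Let $E_u=\{dP_u>2\,dQ_u\}$ and $\eta=\sum_uP_u(E_u)$. Then
$$\eta\le12\sum_uh_u^2,\qquad V^*\ge c\min\{1,\eta\}.$$
If $\eta\le\gamma\lambda/4$, there are observed laws $P',Q'$ with the same hidden fields, regular with $\gamma/2$ in place of $\gamma$, such that $P'_u\le3Q'_u$ for all $u$ and
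$$H^2(P,Q)\le3H^2(P',Q')+9\eta.$$
Passing to $P',Q'$ increases neither $V^*$ nor any $h_u$.

*Proof.* The proof is in §A.1.

For the rest of this section, we assume that $P_u\le3Q_u$ for all $u$.

### 3.1 Single-Site Lift

All densities are taken with respect to $\mu=\bigotimes_uQ_u$ and its marginals. Let $e_{u,x}$ and $\ell_{u,s}$ be the emission densities of $Q$ and $P$ at site $u$. Every hidden state has probability at least $\lambda$, so $e_{u,x}\le1/\lambda$ and $\ell_{u,s}\le3/\lambda$.

Let $\mathcal H_u\subseteq L^2(Q_u)$ be the span of both families. Let $e^*_{u,x}$ and $\ell^*_{u,s}$ be the dual bases within the span of each family, obtained by inverting its Gram matrix. Let $\zeta_u=(\zeta_{u,j})_{j\le m_u}$ be an orthonormal basis of the orthogonal complement of $\mathrm{span}\{e_{u,x}\}_x$ in $\mathcal H_u$, where $m_u\le S$.

We define the lift of $\varphi=\sum_xa_xe_{u,x}+\sum_j\beta_j\zeta_{u,j}$ by
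$$(J_u\varphi)(x,t)=a_x+q_u(x)\langle\beta,t\rangle,\qquad t\in\mathbb R^{m_u},$$
where $q_u$ is the law of $x_u$. The variable $t$ records the part of $\varphi$ that the emission of $Q$ cannot express. Let $\tau=\lambda^{-1/2}$, and let $\mathcal Z_u$ be the finite set of pairs $(x,t)$ with $t\in\{-\tau,0,\tau\}^{m_u}$.

**Lemma 3.2 (Properties of the Lift).** For all $\varphi\in\mathcal H_u$, the following hold.

(a) $\varphi(y)=\sum_xe_{u,x}(y)\,(J_u\varphi)(x,\zeta_u(y))$.

(b) $(J_u\varphi)(x,0)=\langle e^*_{u,x},\varphi\rangle$ and $\sum_xe^*_{u,x}=1$. Moreover, $|e^*_{u,x}|\le C$ and $|\ell^*_{u,s}|\le C$.

(c) $|(J_u\varphi)(z)|\le C\|\varphi\|_2$ for $z\in\mathcal Z_u$.

(d) For every $\varphi'\in\mathcal H_u$, there is $\Lambda\in\mathbb R^{\mathcal Z_u}$, independent of $\varphi$, with $\|\Lambda\|_1\le C\|\varphi'\|_2$ and $\langle\varphi',\varphi\rangle=\sum_z\Lambda(z)(J_u\varphi)(z)$.

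*Proof.* The proof is in §A.2.

We write $J$ for the tensor product of the lifts over any set of sites, and $z=(x,t)$ for a point of $\mathcal Z=\prod_u\mathcal Z_u$. The lift of the density of $Q$ is $(x,t)\mapsto q(x)$. We define the embedding of $P$ and its ratio to that of $Q$ by
$$R=J\Big(\frac{dP}{d\mu}\Big),\qquad f(x,t)=\frac{R(x,t)}{q(x)}.$$
Lemma 3.2(b) gives $\sum_xq(x)f(x,0)=1$. A priori, $f$ can be negative and exponentially large.

### 3.2 Local Equation via a Separating Sphere

Fix a reference state of $Q$ at every site. Let $z^u=(x^u,t^u)$ be obtained from $z$ by setting $x_u$ to the reference state and $t_u$ to zero. We define
$$(D_uF)(z)=F(z)-\frac{q(x)}{q(x^u)}F(z^u).$$
The ratio is at most $1/\lambda$ and depends only on $x_{I_u}$, so $D_u$ acts on the coordinates in $I_u$. The identity $D_uq=0$ encodes the conditional law of $x_u$.

We test this identity on $P$, using the sphere $A_u=B_u\setminus I_u$ as an instrument. For a pattern $b$ on $A_u$, let $\pi_{u,b}$ be the density of $y_{I_u}$ under $P$ given $s_{A_u}=b$. We define the residuals
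$$\kappa_u=\max_{b}\max_{z\in\mathcal Z}\big|(D_uJ\pi_{u,b})(z_{I_u})\big|,\qquad \mathcal K=\sum_u\kappa_u^2.$$

**Lemma 3.3 (Observable Residuals).** It holds that $\kappa_u\le Ch_u$ and $V^*\ge c\min\{1,\mathcal K\}$.

*Proof.* The proof is in §A.3.

**Lemma 3.4 (Local Equation).** For every $u$, there is a kernel $M_u$ such that, for all $z\in\mathcal Z$,
$$f(z)-f(z^u)=\sum_{z'\in\prod_{v\in B_u}\mathcal Z_v}M_u(z_{W_u},z')\,f(z',z_{B_u^c}),\qquad \sum_{z'}|M_u(z_{W_u},z')|\le C\kappa_u. \tag{1}$$

*Proof.* The proof is in §A.4.

### 3.3 Global Decomposition via a Maximum Principle

Equation (1) bounds the increments of $f$ by nearby values of $f$ itself. This lets us avoid any bound on the norm of $J$ over all $n$ sites.

**Lemma 3.5 (Positivity and Decomposition).** There is a constant $c_0\in(0,1]$ such that the following holds if $\mathcal K\le c_0$. The function $f$ is positive on $\mathcal Z$, and changing $z_u$ changes $\log f$ by at most $C\kappa_u$. Moreover,
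$$\Big|\log f(x,0)-a_0-\sum_ug_u(x_{W_u})\Big|\le C\mathcal K\quad\text{for all }x, \tag{2}$$
for a number $|a_0|\le Cn$ and functions $|g_u|\le C\kappa_u$.

*Proof.* The proof is in §A.5.

In this case, $r(x)=q(x)f(x,0)$ is a probability distribution. Draw $x\sim r$, and draw $y$ from the emissions of $Q$. Let $\widetilde{\mathbb E}$ be the corresponding expectation and $\widetilde P$ the law of $y$.

**Lemma 3.6 (Change of Emission).** Suppose that $\mathcal K\le c_0$, with $c_0$ sufficiently small. Then $\Phi=f(x,\zeta(y))/f(x,0)$ satisfies
$$\mathbb E_PF(y)=\widetilde{\mathbb E}[\Phi F(y)],\qquad \widetilde{\mathbb E}[\Phi\mid x]=1,\qquad \widetilde{\mathbb E}[(\Phi-1)^2\mid x]\le C\mathcal K$$
for all bounded measurable $F$. In particular, $H^2(P,\widetilde P)\le C\mathcal K$.

*Proof.* The proof is in §A.6.

Thus $P$ is close to a model that uses the emissions of $Q$, even if the original emissions are far apart. The triangle inequality and data processing give
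$$H^2(P,Q)\le C\mathcal K+2H^2(r,q)\qquad\text{whenever }\mathcal K\le c_0. \tag{3}$$

## 4 Algorithm Description

The algorithm receives $N$ independent samples from each of $P$ and $Q$. It knows the bounds $d,S,\lambda,\gamma$, but not the graphs, fields, or emissions.

### 4.1 Density Estimation

As in Wang et al. (2022), we estimate window densities through an oracle.

**Assumption 4.1 (Density Estimation Oracle).** For every $W$ with $|W|\le k$ and every $\delta\in(0,1)$, the oracle maps $N$ samples from $P_W$ to a law $\widehat P_W$ such that $H^2(\widehat P_W,P_W)\le w\log(e/\delta)/N$ with probability at least $1-\delta$. The same holds for $Q$.

If $|\mathcal Y_u|\le L$ for all $u$, the empirical distribution is such an oracle with $w=L^k\log(2eL^k)$. We verify this in §B.3.

### 4.2 Discriminator Fitting

For finite alphabets, let $\phi(y)$ be the vector of all indicators $\mathbf 1\{y_W=a\}$ with $|W|\le k$. We maximize the empirical version of $V(\langle\theta,\phi\rangle)$ over $\|\theta\|_1\le nL^k$. This is a constrained logistic regression of polynomial size.

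**Algorithm 1 (Comparison by Local Windows).** Let $C_1$ be the constant in Theorem 5.1.

1. Compute $\widehat P_W$ and $\widehat Q_W$ for all $W$ with $|W|\le k$.
2. Report "different" if $\max_WH(\widehat P_W,\widehat Q_W)>\epsilon/(2\sqrt{C_1n})$. Otherwise, report "equal".
3. If a distance estimate is requested, solve the regression to accuracy $\epsilon^2/2$ and return its value $\widehat V$.

## 5 Analysis

Throughout this section, $P$ and $Q$ are the observed laws of any two regular models.

**Theorem 5.1 (Subadditivity).** There is a constant $C_1=C_1(d,S,\lambda,\gamma)$ such that
$$H^2(P,Q)\le C_1\sum_{u\in[n]}H^2(P_{W_u},Q_{W_u}).$$

*Proof.* The proof is in §B.1.

At low temperature, this sum can count one global discrepancy $n$ times. The next theorem gives a local quantity that matches the distance from both sides.

**Theorem 5.2 (Local Discriminators).** There is a constant $c_1=c_1(d,S,\lambda,\gamma)>0$ such that
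$$c_1H^2(P,Q)\le V^*\le2H^2(P,Q).$$

*Proof.* The proof is in §B.2.

Neither constant depends on $n$ or on the observation spaces. The proofs multiply single-site bounds over $O(k)$ sites, which gives $C_1,1/c_1\le(2S/(\lambda\gamma))^{O(k)}$.

**Theorem 5.3 (Testing).** Under Assumption 4.1, let $N\ge Cwn\log(en/\delta)/\epsilon^2$. With probability at least $1-\delta$, Algorithm 1 reports "equal" if $P=Q$ and "different" if $H(P,Q)\ge\epsilon$. For alphabets of size at most $L$, the test runs in time $N(nL)^{O(k)}$.

*Proof.* The proof is in §B.3.

**Theorem 5.4 (Distance Estimation).** For alphabets of size at most $L$, let $N\ge Cn^2\log(en/\delta)/\epsilon^4$, where $C$ may also depend on $L$. For fixed $d$ and $L$, Algorithm 1 runs in polynomial time. With probability at least $1-\delta$,
$$c_1H^2(P,Q)-\epsilon^2\le\widehat V\le2H^2(P,Q)+\epsilon^2.$$

*Proof.* The proof is in §B.4.

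Total variation distance at least $\epsilon$ implies $H\ge\epsilon$, so Theorem 5.3 also tests in total variation. The random matching construction of Canonne et al. (2017) and Daskalakis et al. (2019) shows that $\Omega(n/\epsilon^2)$ samples are needed even for noiseless binary fields of degree one. We recall the calculation in §C.3. For fixed model parameters, unknown noise therefore costs at most a logarithmic factor.

Neither $\gamma$ nor $\lambda$ can be removed from Theorem 5.1, as §C.4 shows. The need for $\lambda$ is caused by the noise, since the inequality of Daskalakis and Pan requires no lower bound on the conditional probabilities.

## 6 Conclusion

We have shown that balls of radius three control the distance between hidden Markov random fields, with a constant independent of the dimension. The proof carries the instrumented operator identity of partially observed control from chains to graphs, where a maximum principle replaces the telescoping product. It gives efficient testing and distance estimation without recovering any parameter. It does not give a polynomial-time method for fitting a hidden field, and its constants grow exponentially with the window size.

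## A Proof of Preliminary Result

We repeatedly use $\psi(0)=0$, $\psi'(0)=1/2$, $0\le\psi'\le1$, and $-1/4\le\psi''\le0$. We also use the following lemma, proved in §C.1.

**Lemma A.1 (Two Moments Suffice).** Let $a\ge0$ and $C\ge1$. Suppose that $g=\sum_ug_u(y_{W_u})$ satisfies
$$|g_u|\le C,\qquad \mathbb E_Pg-\mathbb E_Qg\ge a/C,\qquad \mathbb E_Pg^2+\mathbb E_Qg^2\le C(a+a^2).$$
Then $V^*\ge\min\{1,a\}/(6C^3)$.

### A.1 Proof of Lemma 3.1

Let $\eta_u=P_u(E_u)$, so that $Q_u(E_u)\le\eta_u/2$. Restricting the Hellinger integral to $E_u$ gives
$$h_u^2\ge H^2(P_u,Q_u)\ge(1-2^{-1/2})^2\eta_u\ge\eta_u/12.$$

In either model, each hidden state at $u$ emits into $E_u$ with probability at most $\eta_u/\lambda$. Let $g=\sum_u\mathbf 1\{y_u\in E_u\}$. Conditional independence bounds its second moment by $\eta+\eta^2/\lambda^2$ under both laws, and $\mathbb E_Pg-\mathbb E_Qg\ge\eta/2$. Lemma A.1 gives $V^*\ge c\min\{1,\eta\}$.

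Now apply the following channel independently at each site of both models. It keeps $y_u$ if $y_u\notin E_u$, and otherwise redraws it from $Q_u(\cdot\mid E_u^c)$. Let $P',Q'$ be the resulting laws. Then $Q'_u=Q_u(\cdot\mid E_u^c)$ and
$$P'_u=P_u|_{E_u^c}+\eta_uQ'_u\le3Q'_u.$$
Each emission law moves by at most $2\eta_u/\lambda\le\gamma/2$ in $L^1$, which preserves observability with constant $\gamma/2$. A union bound gives $\|P-P'\|_1\le2\eta$ and $\|Q-Q'\|_1\le\eta$. The bound on $H^2(P,Q)$ follows from the triangle inequality.

The window distances do not increase, by data processing. For $g'\in\mathcal G$, the function $g(y)=\mathbb E[g'(y')\mid y]$ also lies in $\mathcal G$, where $y'$ is the channel output. By Jensen's inequality, its value for $P,Q$ is at least the value of $g'$ for $P',Q'$. ∎

### A.2 Proof of Lemma 3.2

We omit the index $u$. Since the reference measure is $Q_u$, we have $\sum_xq_u(x)e_x=1$. Substituting this into the definition of the lift proves (a).

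The identity $a_x=\langle e_x^*,\varphi\rangle$ follows from duality and the orthogonality of the $\zeta_j$. The functions $1$ and $\sum_xe_x^*$ lie in $\mathrm{span}\{e_x\}$ and have inner product one with every $e_x$, so they are equal. Observability gives
$$\Big\|\sum_xa_xe_x\Big\|_2\ge\Big\|\sum_xa_xe_x\Big\|_1\ge\gamma\|a\|_1\ge\gamma\|a\|_2,$$
and likewise for the $\ell_s$. Both Gram matrices therefore have inverses of norm at most $\gamma^{-2}$. Since the densities are bounded, so are the dual bases. This proves (b).

Orthogonality and the same display give $\|a\|_1\le\|\varphi\|_2/\gamma$ and $\|\beta\|_2\le\|\varphi\|_2$, which proves (c).

For (d), let $\iota_j$ be the $j$-th unit vector. Then
$$a_x=(J\varphi)(x,0),\qquad \beta_j=\tau^{-1}\sum_x\big[(J\varphi)(x,\tau\iota_j)-(J\varphi)(x,0)\big].$$
Substitute these into $\langle\varphi',\varphi\rangle=\sum_xa_x\langle\varphi',e_x\rangle+\sum_j\beta_j\langle\varphi',\zeta_j\rangle$. ∎

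### A.3 Proof of Lemma 3.3

Fix $u$, and let $b$ and $z$ attain the maximum that defines $\kappa_u$. By Lemma 3.2(c), the functional $\varphi\mapsto(D_uJ\varphi)(z_{I_u})$ has norm at most $C$ on $\bigotimes_{v\in I_u}\mathcal H_v$. Let $\rho_u$ be its representer, with the sign chosen so that $\langle\rho_u,\pi_{u,b}\rangle=\kappa_u$. Define
$$\xi_u(y)=\rho_u(y_{I_u})\prod_{v\in A_u}\ell^*_{v,b_v}(y_v),$$
so that $\|\xi_u\|_{L^2(\mu)}\le C$.

In either model, let $\mathcal F_u$ be generated by the hidden states outside $I_u$ and the observations outside $B_u$. Given $\mathcal F_u$, the blocks $y_{I_u}$ and $y_{A_u}$ are independent. Their densities are at most $C$ and depend only on the hidden states on $A_u$. Under $Q$, the conditional density of $y_{I_u}$ lifts to $q(x_{I_u}\mid x_{A_u})$, which $D_u$ annihilates. Hence
$$\mathbb E_P[\xi_u\mid\mathcal F_u]=\kappa_u\mathbf 1\{s_{A_u}=b\},\qquad \mathbb E_Q[\xi_u\mid\mathcal F_u]=0, \tag{4}$$
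and $\mathbb E[\xi_u^2\mid\mathcal F_u]\le C$ in both models.

The densities of $P_{B_u}$ and $Q_{B_u}$ are bounded, so their $L^2(\mu)$ distance is at most $CH(P_{B_u},Q_{B_u})\le Ch_u$. By (4) and the Cauchy–Schwarz inequality,
$$\lambda^k\kappa_u\le\mathbb E_P\xi_u-\mathbb E_Q\xi_u\le Ch_u.$$

For the second claim, let $\bar\xi_u$ be $\kappa_u\xi_u$ clipped to $[-T,T]$, where $T\ge1$. Then $|\bar\xi_u-\kappa_u\xi_u|\le\kappa_u^2\xi_u^2/T$. For a sufficiently large constant $T$, equation (4) gives
$$\mathbb E_P\bar\xi_u-\mathbb E_Q\bar\xi_u\ge\lambda^k\kappa_u^2/2.$$
In both models, we also have $\mathbb E\bar\xi_u^2\le C\kappa_u^2$ and $|\mathbb E[\bar\xi_u\mid\mathcal F_u]|\le C\kappa_u^2$.

Suppose that $B_u\cap B_v=\varnothing$. Then $\bar\xi_v$ is $\mathcal F_u$-measurable. Moreover, $\mathbb E[\bar\xi_u\mid\mathcal F_u]$ depends only on the hidden states on $A_u$, so it is $\mathcal F_v$-measurable. Conditioning twice gives $|\mathbb E\bar\xi_u\bar\xi_v|\le C\kappa_u^2\kappa_v^2$.

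Each $B_u$ meets at most $k^2$ balls $B_v$, and each such pair contributes at most $C\kappa_u\kappa_v$. Thus $\sum_u\bar\xi_u$ has second moment at most $C(\mathcal K+\mathcal K^2)$ in both models. Lemma A.1 completes the proof. ∎

### A.4 Proof of Lemma 3.4

We omit $u$ from $I_u,A_u,B_u$, and write $\ell_b=\bigotimes_{v\in A}\ell_{v,b_v}$. The sphere $A$ separates $I$ from $B^c$. Therefore
$$\frac{dP}{d\mu}=\sum_b\pi_{u,b}\otimes\ell_b\otimes\omega_b,$$
where $\omega_b$ is the density of $y_{B^c}$ on the event $s_A=b$. Applying $J$ and then $D_u$ gives
$$q(x)\big[f(z)-f(z^u)\big]=\sum_b(D_uJ\pi_{u,b})(z_I)\,(J\ell_b)(z_A)\,(J\omega_b)(z_{B^c}). \tag{5}$$

Apply Lemma 3.2(d) with $\varphi'=1$ at the sites of $I$ and with $\varphi'=\ell^*_{v,b_v}$ at the sites of $A$. Let $\Lambda_b$ be the tensor product of the resulting vectors, so that $\|\Lambda_b\|_1\le C$. Each $\pi_{u,b'}$ integrates to one, and duality removes the terms with $b'\ne b$. Hence
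$$(J\omega_b)(z_{B^c})=\sum_{z'}\Lambda_b(z')R(z',z_{B^c}).$$
Write $z'=(x',t')$. Substitution into (5) yields (1) with
$$M_u=\frac{q(x',x_{B^c})}{q(x)}\sum_b(D_uJ\pi_{u,b})(z_I)\,(J\ell_b)(z_A)\,\Lambda_b(z').$$
Changing the sites of $B$ one at a time shows that the leading ratio is at most $\lambda^{-k}$ and depends only on $x'$ and $x_{W_u}$. There are at most $S^k$ patterns $b$, and $|J\ell_b|\le C$. This gives the bound on $M_u$. ∎

### A.5 Proof of Lemma 3.5

Let $C_0$ be the constant in (1). Choose $c_0$ so that $C_02^k\kappa_u\le1/8$ for all $u$. Let $\mathrm{dist}$ count the sites at which two points of $\mathcal Z$ differ.

**Part I: Maximum Principle.** Fix $z^0\in\mathcal Z$, and let $z^*$ maximize $|f(z)|\,2^{-\mathrm{dist}(z,z^0)}$. Since $f$ is not identically zero, $f(z^*)\ne0$. Maximality and the triangle inequality give
$$|f(z)|\le2^{\mathrm{dist}(z,z^*)}|f(z^*)|\quad\text{for all }z. \tag{6}$$

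Suppose that $z^*_u\ne z^0_u$ for some $u$. Let $\tilde z$ be $z^*$ with its $u$-th coordinate replaced by $z^0_u$. Apply (1) at $z^*$ and at $\tilde z$, and note that $\tilde z^u=(z^*)^u$. Every point in the two sums differs from $z^*$ only within $B_u$. By (6),
$$|f(\tilde z)-f(z^*)|\le2C_0\kappa_u2^k|f(z^*)|\le|f(z^*)|/4.$$
The point $\tilde z$ is one step closer to $z^0$, so its weighted value is at least $3/2$ times that of $z^*$. This is a contradiction.

Therefore $z^*=z^0$. Since $z^0$ was arbitrary, $f$ never vanishes and (6) holds for every pair of points.

**Part II: Positivity.** Let $\vartheta_u(z)=1-f(z^u)/f(z)$. By (1) and (6),
$$|\vartheta_u(z)|\le C_02^k\kappa_u\le1/8.$$
Every point is joined to the reference point by moves $z\mapsto z^u$, so $f$ has constant sign. The sign is positive because $\sum_xq(x)f(x,0)=1$. The same bound shows that changing $z_u$ changes $\log f$ by at most $C\kappa_u$.

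**Part III: Decomposition.** Parts I and II give
$$\Big|\frac{f(z',z_{B_u^c})}{f(z)}-1\Big|\le C\sum_{v\in B_u}\kappa_v.$$
Let $\overline M_u(z_{W_u})=\sum_{z'}M_u(z_{W_u},z')$. Divide (1) by $f(z)$, and use $|-\log(1-\vartheta)-\vartheta|\le\vartheta^2$ for $|\vartheta|\le1/8$. We obtain
$$\big|\log f(z)-\log f(z^u)-\overline M_u(z_{W_u})\big|\le C\kappa_u\sum_{v\in B_u}\kappa_v. \tag{7}$$

Given $x$, let $x^{(u)}$ agree with $x$ at the sites $1,\dots,u$ and take the reference states elsewhere. Let $g_u(x_{W_u})$ be the value of $\overline M_u$ at $(x^{(u)},0)$, and let $a_0=\log f(x^{(0)},0)$. Sum (7) at $z=(x^{(u)},0)$ over $u$. The logarithms telescope, and
$$\sum_u\sum_{v\in B_u}\kappa_u\kappa_v\le k\mathcal K.$$
This proves (2). Finally, $f(\cdot,0)$ has mean one under $q$, so Part II gives $|a_0|\le C\sum_u\kappa_u\le Cn$. ∎

### A.6 Proof of Lemma 3.6

Tensorizing Lemma 3.2(a) gives
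$$\frac{dP}{d\mu}(y)=\sum_xq(x)f(x,\zeta(y))\prod_ue_{u,x_u}(y_u),$$
which is the first identity.

Fix $x$, and let $F_x(t)=f(x,t)/f(x,0)$. This function is affine in each block $t_u$. Given $x$, the vectors $\zeta_u(y_u)$ are independent. They have mean zero because $\zeta_{u,j}\perp e_{u,x_u}$. Their covariance matrices are at most $\lambda^{-1}$ times the identity because $e_{u,x_u}\le1/\lambda$. In particular, $\widetilde{\mathbb E}[\Phi\mid x]=F_x(0)=1$.

Let $t$ have independent uniform entries in $\{-\tau,\tau\}$. Replacing $\zeta_u(y_u)$ by $t_u$ cannot decrease the second moment of an affine function. Making this replacement one site at a time gives
$$\widetilde{\mathbb E}[\Phi^2\mid x]\le\mathbb E_tF_x(t)^2.$$

We use the bounded differences inequality (McDiarmid, 1989). If a function $X$ of independent variables changes by at most $c_u$ when the $u$-th variable changes, then $\mathbb Ee^{\alpha(X-\mathbb EX)}\le\exp(\alpha^2\sum_uc_u^2/8)$.

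By Lemma 3.5, this applies to $X=\log F_x(t)$ with $c_u=C\kappa_u$. Since $\mathbb EX\le\log\mathbb E_tF_x(t)=0$, taking $\alpha=2$ gives $\mathbb E_tF_x(t)^2\le e^{C\mathcal K}$. For small $c_0$, the conditional variance of $\Phi$ is therefore at most $C\mathcal K$.

Finally, $dP/d\widetilde P=\widetilde{\mathbb E}[\Phi\mid y]$. Jensen's inequality gives
$$H^2(P,\widetilde P)\le\chi^2(P\|\widetilde P)\le\widetilde{\mathbb E}(\Phi-1)^2\le C\mathcal K.\qquad∎$$

## B Proof of Main Result

### B.1 Proof of Theorem 5.1

Since $H^2\le2$, we may assume that $\sum_uh_u^2$ is below a small constant. By Lemma 3.1, it then suffices to treat the case $P_u\le3Q_u$. Lemma 3.3 gives $\mathcal K\le C\sum_uh_u^2\le c_0$.

By Lemma 3.2(b), for every set $W$,
$$r_W(x_W)=\mathbb E_P\prod_{v\in W}e^*_{v,x_v}(y_v),\qquad q_W(x_W)=\mathbb E_Q\prod_{v\in W}e^*_{v,x_v}(y_v).$$
Hence $\|r_{W_u}-q_{W_u}\|_1\le C\|P_{W_u}-Q_{W_u}\|_1\le Ch_u$. By (2),
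$$\begin{aligned}H^2(r,q)&\le\mathrm{KL}(r\|q)+\mathrm{KL}(q\|r)=(\mathbb E_r-\mathbb E_q)\log f(x,0)\\&\le\sum_u\|g_u\|_\infty\|r_{W_u}-q_{W_u}\|_1+C\mathcal K\le C\sum_uh_u^2.\end{aligned}$$
Substituting this into (3) proves the theorem. ∎

### B.2 Proof of Theorem 5.2

We use the following standard fact, whose proof we recall in §C.2.

**Lemma B.1 (Logistic Value).** For any two laws and any bounded $g$, the logistic objective is at most $2H^2$. For two strictly positive laws on a finite set, its value at the log-likelihood ratio is at least $H^2/2$.

This gives the upper bound. For the lower bound, Lemma 3.1 shows that either $V^*\ge c$, in which case we are done, or $\eta\le\min\{\gamma\lambda/4,CV^*\}$. The same lemma then reduces the claim to the case $P_u\le3Q_u$.

Similarly, Lemma 3.3 shows that either $V^*\ge c$ or
$$\mathcal K\le\min\{c_0,CV^*\}. \tag{8}$$
Assume (8). With the functions in (2), define $G(x)=a_0+\sum_ug_u(x_{W_u})$ and
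$$\widehat G(y)=a_0+\sum_u\widehat g_u(y_{W_u}),\qquad \widehat g_u(y_{W_u})=\sum_{x_{W_u}}g_u(x_{W_u})\prod_{v\in W_u}e^*_{v,x_v}(y_v).$$
Then $|\widehat g_u|\le C\kappa_u$. Under the emissions of $Q$, the conditional mean of $\widehat G$ given $x$ is $G(x)$. Terms with disjoint windows are conditionally independent, so the conditional variance is at most $C\mathcal K$.

Since $\psi''\ge-1/4$, it follows that
$$\widetilde{\mathbb E}\psi(\widehat G)\ge\mathbb E_r\psi(G)-C\mathcal K,\qquad \mathbb E_Q\psi(-\widehat G)\ge\mathbb E_q\psi(-G)-C\mathcal K.$$
By Lemma 3.6, the Lipschitz property of $\psi$, and the Cauchy–Schwarz inequality,
$$\big|\mathbb E_P\psi(\widehat G)-\widetilde{\mathbb E}\psi(\widehat G)\big|=\big|\widetilde{\mathbb E}\big[(\Phi-1)(\psi(\widehat G)-\psi(G))\big]\big|\le C\mathcal K.$$
Equation (2) gives $|G-\log(r/q)|\le C\mathcal K$. Combining these bounds with Lemma B.1 yields
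$$V(\widehat G)\ge H^2(r,q)/2-C\mathcal K.$$

Splitting $a_0$ evenly over the sites shows that $\widehat G/C\in\mathcal G$ for some $C\ge1$. The objective is concave and $V(0)=0$, so $V(\widehat G)\le CV(\widehat G/C)\le CV^*$. By (8), $H^2(r,q)\le CV^*$. Equation (3) now gives $H^2(P,Q)\le CV^*$. ∎

### B.3 Proof of Theorem 5.3

Let $\Delta=\epsilon/\sqrt{C_1n}$. There are at most $(n+1)^k$ sets $W$. By Assumption 4.1 and a union bound, all estimates have Hellinger error at most $\Delta/5$ with probability at least $1-\delta$.

On this event, the statistic is at most $2\Delta/5$ if $P=Q$. If $H(P,Q)\ge\epsilon$, Theorem 5.1 gives a site with $h_u\ge\Delta$, so the statistic is at least $3\Delta/5$. The threshold $\Delta/2$ separates the two cases.

For finite alphabets, consider a cell of probability $a$ and empirical frequency $\widehat a$. The Chernoff bound and $\mathrm{KL}\ge H^2$ give
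$$\Pr\big[(\sqrt{\widehat a}-\sqrt a)^2>t\big]\le2e^{-Nt}.$$
A union bound over the at most $L^k$ cells verifies Assumption 4.1 with the stated $w$. Enumerating the windows gives the running time. ∎

### B.4 Proof of Theorem 5.4

The regression class contains $\mathcal G$ for every pair of graphs of degree at most $d$. By Theorem 5.2 and Lemma B.1, its population maximum lies between $c_1H^2(P,Q)$ and $2H^2(P,Q)$.

There are at most $(nL+1)^k$ features, each bounded by one, and the class has $\ell_1$ radius $nL^k$. Its Rademacher complexity is therefore at most $Cn\sqrt{\log(en)/N}$. Since $\psi$ is 1-Lipschitz, symmetrization, contraction, and bounded differences bound the uniform error of the empirical objective by
$$Cn\sqrt{\log(en/\delta)/N}\le\epsilon^2/2$$
with probability at least $1-\delta$.

The objective is concave, and its dimension, Lipschitz constant, and domain diameter are polynomial. Projected gradient ascent thus reaches accuracy $\epsilon^2/2$ in polynomial time. ∎

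## C Proof of Auxiliary Result

### C.1 Proof of Lemma A.1

Let $\alpha=1/(C^2(1+a))$, so that $\alpha g\in\mathcal G$. Since $\psi(v)\ge v/2-v^2/8$,
$$V(\alpha g)\ge\frac{\alpha a}{2C}-\frac{\alpha^2Ca(1+a)}8=\frac{3a}{8C^3(1+a)}\ge\frac{\min\{1,a\}}{6C^3}.\qquad∎$$

### C.2 Proof of Lemma B.1

This calculation follows Topsøe (2000). Let $a,b$ be the two densities at a point, and let $v=(a-b)/(a+b)$. The supremum of $a\psi(g)+b\psi(-g)$ over $g$ is
$$a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}=(a+b)\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}.$$
It is attained at $g=\log(a/b)$ when $a,b>0$. The series lies between $v^2/2$ and $v^2$. Moreover, $(a+b)v^2$ lies between $(\sqrt a-\sqrt b)^2$ and $2(\sqrt a-\sqrt b)^2$. Integration proves both claims. ∎

### C.3 The Testing Lower Bound

Let $n=2m$, $\epsilon\le1/8$, and $\theta^2=8\epsilon^2/m$. Let $Q$ be uniform on $\{\pm1\}^n$. For a permutation $\sigma$ of $[m]$, let $P_\sigma$ have density $\prod_i(1+\theta y_iy_{m+\sigma(i)})$ with respect to $Q$. These are noiseless regular models with $d=1$ and $\lambda=1/4$. Each pair has Hellinger affinity at most $1-\theta^2/8$, so $H(P_\sigma,Q)\ge\epsilon$.

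Draw $\sigma$ and $\sigma'$ independently and uniformly. Let $n_j$ count the $j$-cycles of $\sigma^{-1}\sigma'$, and let $a_j=(1+\theta^{2j})^N-1$. Expanding the densities gives
$$1+\chi^2\big(\mathbb E_\sigma P_\sigma^{\otimes N}\,\big\|\,Q^{\otimes N}\big)=\mathbb E\prod_j(1+a_j)^{n_j}\le\exp\Big(\sum_ja_j/j\Big).$$
The inequality uses the cycle count bound $\mathbb E\prod_j\binom{n_j}{i_j}\le\prod_jj^{-i_j}/i_j!$.

If $N\theta^2\le1/20$, the exponent is at most $3/20$, and the total variation distance is below $1/3$. A test with success probability $2/3$ therefore needs $N>n/(320\epsilon^2)$. ∎

### C.4 Necessity of the Assumptions

**Observability.** Take bits $x_1,\dots,x_m\in\{\pm1\}$ that are observed exactly, and bits $s_1,\dots,s_m\in\{\pm1\}$ whose emissions are constant. Consider the two fields proportional to
$$\big(1\pm\tfrac12s_mx_1s_1\big)\prod_{i=2}^m\big(1+\tfrac12s_{i-1}x_is_i\big).$$
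Both satisfy Assumption 2.1 with $d=4$ and $\lambda=1/10$. The laws of $x$ are $2^{-m}(1\pm2^{-m}\prod_ix_i)$. They differ, although all their proper marginals agree. Theorem 5.1 therefore fails without Assumption 2.2 once $m>k$.

**Lower Bound on Conditional Probabilities.** Take two binary Markov chains of length $n$ with a uniform initial state and switching probabilities $1/n$ and $1/n^2$. Observe every bit after an independent flip of probability $1/4$. The window probabilities are bounded below and differ by $O(1/n)$, so $\sum_uh_u^2=O(1/n)$.

With probability bounded below, the first chain switches exactly once, and does so in its middle third. The observed majorities on the two outer thirds then disagree with probability tending to one. For the second chain, they disagree with probability tending to zero. Hence $H^2(P,Q)$ stays bounded away from zero, and $C_1$ cannot be independent of $\lambda$. ∎
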